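\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hA}{\hat{A}}
\newcommand{\ha}{\hat{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}

\title{Instance-Tight Last-Iterate Bounds for the Classical Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Diakonikolas recently bounded the squared residual of the cyclic Kaczmarz method after $k$ cycles by $(r-1)\norm{L-I}^2/k$, for unit rows and unit initial error. Here $r$ is the rank of the system and $L$ is the lower triangular part of the Gram matrix of the rows. We show that $r-1$ can be replaced by $12h(L)$, where $h(L)=\min_{j\ge0}\{j+\sigma_{j+1}(L)\}$ can be exponentially smaller than the rank. We then sharpen the bound so that its leading term involves only the left singular subspace of the small singular values. The sharpened bound is tight at every matrix: for each $A$, we give an explicit quantity that equals, up to absolute constants, the worst coefficient of $1/k$ among systems arbitrarily close to $A$. We also derive a bound in terms of the singular values alone, which is tight for every prescribed spectrum once there are at least $32r$ rows. For example, when the row-normalized matrix has bounded operator norm, the worst-case rate is $\Theta(\log^3(r)/k)$, whereas the previous guarantee was $O(r\log^2(r)/k)$.
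\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{eq:P}\tag{P}
Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has nonzero rows $a_1,\dots,a_m$ and rank $r$. One cycle of the Kaczmarz method \cite{kaczmarz} projects the current point onto the $m$ solution hyperplanes in turn:
\begin{equation}\label{eq:update}
x_{k,0}=x_k,\qquad x_{k,i}=x_{k,i-1}-\frac{\innp{a_i,x_{k,i-1}}-b_i}{\norm{a_i}^2}\,a_i\quad(1\le i\le m),\qquad x_{k+1}=x_{k,m}.
\end{equation}
The method is a standard tool in tomography \cite{gordon}. The systems arising there are often so poorly conditioned that the eventual linear rate says little about a realistic number of cycles. One then wants a bound on the residual that is free of the smallest singular value.

Yu and Diakonikolas \cite{yd} recently obtained such bounds in terms of the lower triangular matrix $L$ of row correlations. Their main theorem consists of exact identities for the iterates, a linear-rate bound, and two sublinear bounds. For unit rows and $\norm{x_0-x^*}\le1$, the sublinear bounds read
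\begin{equation}\label{eq:yd}
\frac1k\sum_{t=1}^k\norm{Ax_t-b}^2\le\frac{\norm{L-I}^2}{k},
\qquad
\norm{Ax_k-b}^2\le\frac{(r-1)\norm{L-I}^2}{k}.
\end{equation}
The last iterate, which is the one the method returns, thus pays an extra factor equal to the rank minus one. The examples showing tightness of \eqref{eq:yd} in \cite{yd} have rank at most three, so they do not tell whether this factor is needed. Nor do they tell for which matrices $\norm{L-I}$ is the right measure of correlation.

We determine what should stand in place of both factors, at every matrix and up to absolute constants. The statement requires some notation.

\subsection{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms. Matrices carry the trace inner product. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. The letters $c,C$ denote positive absolute constants that may change from line to line.

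Let $W=\diag(\norm{a_1},\dots,\norm{a_m})$, and let $\hA=W^{-1}A$ have rows $\ha_i$. Define
\[
G=\hA\hA^\top,\qquad L=\tril(G),\qquad N=L-I,
\]
where $\tril$ keeps the entries on and below the diagonal. Then $L+L^\top=G+I$. For $1\le p\le r$, let $\Pi_p$ be the orthogonal projector onto the complement of the $p$ leading left singular vectors of $\hA$, with ties broken arbitrarily. In particular, $P:=\Pi_r$ projects onto $\ker\hA^\top$, the space of linear dependencies among the normalized rows.

Let $x^*$ be the solution of \eqref{eq:P} nearest to $x_0$. The $m$ signed step lengths of a cycle solve a triangular system with matrix $L$ and right-hand side $\hA(x_k-x^*)$. This gives \cite[Lemma 1]{yd}
\[
x_k-x^*=T^k(x_0-x^*),\qquad T:=I-\hA^\top L^{-1}\hA .
\]
The matrix $T$ is the identity on $\ker A$ and preserves $\range(A^\top)$. Hence the worst-case squared residual is
\[
R_k(A):=\sup_{x_0\ne x^*}\frac{\norm{Ax_k-b}^2}{\norm{x_0-x^*}^2}=\norm{AT^k}^2 .
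\]
The quantity that will replace the rank is
\begin{equation}\label{eq:h}
h(X):=\min_{j\ge0}\{j+\sigma_{j+1}(X)\}=\min\{\rank(X_1)+\norm{X_2}:X=X_1+X_2\},
\end{equation}
a matrix version of the Ky Fan metric for convergence in measure. It is monotone in the singular values, it is at most $\min\{\rank(X),\norm{X}\}$, and it satisfies $|h(X)-h(Y)|\le\norm{X-Y}$.

\subsection{Contributions}

On any fixed system the method eventually converges linearly. A lower bound of order $1/k$ must therefore let the matrix depend on $k$, as the examples in \cite{yd} do. We allow only a vanishing dependence: the matrices $A_k$ must converge to a prescribed matrix $A$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $A\in\R^{m\times n}$ have nonzero rows and rank $r$.
\begin{enumerate}
\item[(i)] For every $k\ge1$,
\begin{equation}\label{eq:global}
R_k(A)\le\frac{\min\{r-1,\,12h(L)\}\,\norm{NW}^2}{k}.
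\end{equation}
\item[(ii)] For every $k\ge1$ and $1\le p\le r$,
\begin{equation}\label{eq:local}
R_k(A)\le\frac{26\min\{r-p,\,h(\Pi_pL\Pi_p)\}\,\norm{\Pi_pNW}^2}{k}
+\frac{C\,h(L)\norm{L}^4\norm{NW}^2}{\sigma_p^2(\hA)\,k^2}.
\end{equation}
\item[(iii)] Define
\[
\Phi(A):=\min\{n-r,\,h(PLP)\}\,\norm{PNW}^2 .
\]
Every sequence $A_k\to A$ in $\R^{m\times n}$ satisfies
\[
\limsup_{k\to\infty}kR_k(A_k)\le26\,\Phi(A),
\]
and some sequence with $\norm{A_k-A}=O(k^{-1/2})$ satisfies
\[
\liminf_{k\to\infty}kR_k(A_k)\ge\Phi(A)/88 .
\]
\end{enumerate}
\end{theorem}

Since $\norm{NW}\le\max_i\norm{a_i}\,\norm{L-I}$, part (i) is never weaker than the last-iterate sublinear bound of \cite{yd}. It is stronger whenever $L$ is a matrix of small rank plus a matrix of small norm, both compared with $r$.

Part (ii) shows that the $p$ leading singular directions contribute only $O(1/k^2)$. It assumes nothing about the remaining singular values. Part (iii) shows that the leading term of (ii) gives the correct worst-case coefficient near each individual matrix, with its own dimensions, row norms and row ordering. We do not claim that the numerical constants or the $1/k^2$ term are optimal.

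Two further tightness results follow from (iii). First, the simpler bound (i) is attained, up to a constant, along any prescribed sequence of unit rows, of full rank or not, if the rows may be perturbed slightly and with period three cycles (Corollary~\ref{cor:triple}). Second, the spectrum determines the worst case. With $\lambda_i=\sigma_i^2(\hA)$, put
\begin{equation}\label{eq:mu}
\mu_j=\sum_{i=1}^r\frac{\lambda_i}{i+j},\qquad h_\lambda=\min_{j\ge1}\{j+\mu_j\}.
\end{equation}
For unit rows we obtain $R_k(A)\le C\mu_1^2\min\{r-1,h_\lambda\}/k$ (Corollary~\ref{cor:interpretable}), with a matching lower bound at every spectrum for which $m\ge32r$ (Theorem~\ref{thm:spectrum}). The table gives the order of the coefficient of $1/k$ for two families of spectra with $m=32r$. In the second row the constants depend on $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
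Spectrum & Bound of \cite{swartworth} & Bound of \cite{yd} & This paper (tight)\\ \hline
$\lambda_i=32$ & $r^3$ & $r\log^2r$ & $\log^3r$\\
$\lambda_i\asymp(r/i)^\alpha$, $0<\alpha<1$ & $r^3$ & $r^{2\alpha+1}$ & $r^{2\alpha+\alpha/(1+\alpha)}$
\end{tabular}
\end{center}

\subsection{Related Work}

The closest work is \cite{yd}. We use its triangular representation of a cycle, its energy and residual identities, and its observation that a cycle annihilates $\ha_1$. Hansen and Hochstenbach \cite{hansen} study the spectrum of the same cycle operator. The factor $r-1$ in \eqref{eq:yd} comes from bounding an operator norm by a Frobenius norm. Our main lemma is also a trace estimate, but it pays by dimension for only $j$ directions and controls all others through $\sigma_{j+1}(L)$.

Sublinear bounds were studied earlier in continual learning. For unit rows, the results of Evron et al.\ \cite{evron} give $R_k(A)=O(m^2r/k)$. Swartworth et al.\ \cite{swartworth} removed the dimension by describing the numerical ranges of products of projections, and their bound translates to $R_k(A)=O(m^3/k)$. Numerical ranges were used before by Badea and Seifert \cite{badea}, whose estimates led Reich and Zalas \cite{reich} to an $O(1/k)$ squared residual in Hilbert space with an unspecified constant. The case $j=0$ of our argument is a sector estimate in the spirit of these works. None of their bounds adapts to the row correlations or the spectrum. As $h(L)$ and $\norm{N}$ are at most $m$, \eqref{eq:global} implies both the $m^2r/k$ and the $m^3/k$ rates. For randomly sampled rows, the optimal last-iterate rate was recently proved by Derezi\'nski and Dong \cite{derezinski}; see Section~\ref{sec:random}.

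Triangular truncation enters the analysis of linear rates in \cite{oswald,oswaldzhou,sunye}, through the operator norm of $L$. We need all the singular values of $L$. The sequence $\mu_j$ is equivalent to the discrete Calder\'on operator applied to $(\lambda_i)$, and Sukochev, Tulenov and Zanin \cite{stz} showed that this operator governs triangular truncation. Our lower bound must in addition respect positivity and the unit diagonal of $G$, and must hold on $\ker G$. We use circulant matrices for this, in the tradition of the Toeplitz examples of \cite{oswald} and the planar examples of \cite{sunye}. Perturbations of size $k^{-1/2}$ around particular degenerate systems appear in the examples of \cite{evron,yd}. Kaczmarz variants designed for nearly singular systems are studied in \cite{keluo}.

\section{Main results}

We first prove the upper bounds of Theorem~\ref{thm:main}, all of which rest on Lemma~\ref{lem:main}. Section~\ref{sec:interpretable} restates them through row correlations and singular values. Section~\ref{sec:tight} contains the lower bounds.

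Put $D=L^{-1}\hA$ and $E=L^{-\top}\hA$. These matrices map an error vector to the step lengths of a forward and a backward cycle, respectively. The identities below are those of \cite{yd}, together with their backward versions.

\begin{claim}\label{cl:id}
We have
\begin{gather}
T^\top T=I-D^\top D,\qquad TT^\top=I-E^\top E,\label{eq:energy}\\
I-T^\top=\hA^\top E=E^\top LE=D^\top L^\top E,\label{eq:diff}\\
AT^k=-WN^\top DT^{k-1}\qquad(k\ge1).\label{eq:res}
\end{gather}
\end{claim}
\begin{proof}
Identity \eqref{eq:diff} follows from $\hA=LD=L^\top E$. Since $I-T=\hA^\top D=D^\top L^\top D$, we get
\[
T^\top T=I-D^\top(L+L^\top-G)D=I-D^\top D .
\]
Exchanging $L$ and $L^\top$ gives the second half of \eqref{eq:energy}. Finally, $\hA T=(L-G)D=-N^\top D$.
\end{proof}

By \eqref{eq:res}, the task is to bound $\norm{DT^{k-1}}$. Fix a unit vector $u\in\R^m$ and set
\[
v_t=(T^\top)^{t-1}D^\top u\in\range(A^\top),\qquad \alpha_t=\norm{v_t}^2\qquad(t\ge1),
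\]
so that $\norm{DT^{k-1}}^2=\max_u\alpha_k$. By \eqref{eq:energy},
\begin{equation}\label{eq:bessel}
\sum_{t\ge1}\innp{v_t,y}^2\le\sum_{t\ge1}\norm{DT^{t-1}y}^2\le\norm{y}^2\quad(y\in\R^n),
\qquad
\alpha_t-\alpha_{t+1}=\norm{Ev_t}^2 .
\end{equation}
In particular, $\sum_tv_tv_t^\top\preceq I$ and $\alpha_t$ is nonincreasing. The first relation in \eqref{eq:bessel} says that $v_t$ can stay long only by changing direction quickly. By \eqref{eq:diff}, a quick change of direction either dissipates energy or uses a large singular value of $L$. The next lemma quantifies this trade-off.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $\Pi$ be an orthogonal projector on $\R^m$, and let $j\ge0$ and $t_0,w\ge1$ be integers. Put
\[
\beta=\sum_{t\ge t_0}\norm{(I-\Pi)Ev_t}^2,\qquad
\gamma=\sigma_{j+1}(\Pi L\Pi)\,\alpha_{t_0}+2\norm{L}\sqrt{\alpha_{t_0}\beta}.
\]
Then
\[
\sum_{t=t_0}^{t_0+w-1}\alpha_t\le j+\sqrt{3w\gamma}.
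\]
\end{lemma}
\begin{proof}
For $i\ge0$, let $F_i\in\R^{n\times w}$ have columns $v_{t_0+i},\dots,v_{t_0+i+w-1}$, and let $Z_i=EF_i$. By \eqref{eq:bessel} and the definition of $\beta$,
\[
\norm{F_0}\le1,\qquad\norm{Z_i}_F^2\le\alpha_{t_0},\qquad\norm{(I-\Pi)Z_i}_F^2\le\beta .
\]
Write $\Pi L\Pi=L_1+L_2$ with $\rank(L_1)\le j$ and $\norm{L_2}=\sigma_{j+1}(\Pi L\Pi)$. Let $Q$ be the orthogonal projector of $\R^w$ onto $\ker(L_1^\top Z_0)$, and define $g_i=\innp{F_0Q,F_i}$. Since $I-Q$ has rank at most $j$,
\begin{equation}\label{eq:split}
\sum_{t=t_0}^{t_0+w-1}\alpha_t=\norm{F_0(I-Q)}_F^2+\norm{F_0Q}_F^2\le j+g_0 .
\end{equation}

The sequence $g_i$ cannot decrease quickly. Indeed, \eqref{eq:diff} gives $g_i-g_{i+1}=\innp{Z_0Q,LZ_i}$. Insert
\[
L=L_1+L_2+(I-\Pi)L+\Pi L(I-\Pi).
\]
The term with $L_1$ vanishes because $L_1^\top Z_0Q=0$. The term with $L_2$ is at most $\norm{L_2}\alpha_{t_0}$. Each of the other two is at most $\norm{L}\sqrt{\alpha_{t_0}\beta}$. Hence $g_i\ge g_0-i\gamma$ for all $i$.

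On the other hand, $g_i$ is square summable. If $y_1,\dots,y_w$ are the columns of $F_0Q$, then Cauchy--Schwarz and \eqref{eq:bessel} give
\[
\sum_{i\ge0}g_i^2\le w\sum_{l=1}^w\sum_{i\ge0}\innp{y_l,v_{t_0+i+l-1}}^2\le w\sum_{l=1}^w\norm{y_l}^2=wg_0 .
\]
If $\gamma=0$, these two facts force $g_0=0$. Otherwise,
\[
wg_0\ge\sum_{i\ge0}\max\{g_0-i\gamma,0\}^2\ge\int_0^{g_0/\gamma}(g_0-\gamma x)^2\,dx=\frac{g_0^3}{3\gamma}.
\]
In both cases $g_0\le\sqrt{3w\gamma}$, and \eqref{eq:split} completes the proof.
\end{proof}

We will apply the lemma to the second half of a time interval. Given $\tau\ge1$, take
\begin{equation}\label{eq:window}
t_0=\lfloor\tau/2\rfloor+1,\qquad w=\lceil\tau/2\rceil\le t_0,\qquad\Lambda=\tau\alpha_\tau .
\end{equation}
The window ends at $\tau$, so the sum in the lemma is at least $\Lambda/2$. Since $\sqrt{3s\Lambda}\le\Lambda/4+3s$ for $s\ge0$, we obtain
\begin{equation}\label{eq:close}
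w\gamma\le s\Lambda\quad\Longrightarrow\quad\Lambda\le4j+12s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\tau$ maximize $t\alpha_t$ over $1\le t\le k$. Take $\Pi=I$, and let $j$ attain the minimum defining $h(L)$. Then $\beta=0$ and $w\alpha_{t_0}\le t_0\alpha_{t_0}\le\Lambda$. So \eqref{eq:close} applies with $s=\sigma_{j+1}(L)$ and gives $k\alpha_k\le\Lambda\le12h(L)$. As $u$ was arbitrary,
\begin{equation}\label{eq:D}
\norm{DT^{k-1}}^2\le\frac{12h(L)}{k}.
\end{equation}
Together with \eqref{eq:res}, this proves the bound with $12h(L)$.

For the bound with $r-1$, by \eqref{eq:res} it suffices to show that $k\alpha_k\le r-1$ for unit vectors $u\in\range(N)$. Such a vector has first coordinate zero. The first columns of $G$ and $L$ agree, so $D\ha_1$ is the first coordinate vector and $T\ha_1=0$. Thus every $v_t$ is orthogonal to $\ha_1$. The matrix $\sum_tv_tv_t^\top\preceq I$ therefore has rank at most $r-1$, and its trace is at least $k\alpha_k$.
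\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Abbreviate $h=h(L)$, $\Pi=\Pi_p$, $\sigma=\sigma_p(\hA)$ and $\kappa=h\norm{L}^4/\sigma^2$. Note that $\norm{L}\ge1$, and that
\begin{equation}\label{eq:high}
\norm{(I-\Pi)y}\le\norm{\hA^\top y}/\sigma\qquad(y\in\R^m).
\end{equation}

\emph{Step 1: successive differences.} Let $y\in\R^n$ and $i_0\ge0$. By \eqref{eq:diff}, \eqref{eq:D} and \eqref{eq:energy},
\begin{equation}\label{eq:sumdiff}
\sum_{i\ge i_0}\norm{(I-T^\top)(T^\top)^iy}^2
=\sum_{i\ge0}\norm{(DT^{i_0})^\top L^\top E(T^\top)^iy}^2
\le\frac{12h\norm{L}^2}{i_0+1}\norm{y}^2 .
\end{equation}
The terms on the left are nonincreasing. Take $i_0=\lfloor k/2\rfloor$ and keep the terms with $i\le k-1$, of which there are at least $k/2$. This gives $\norm{(I-T)T^{k-1}}^2\le48h\norm{L}^2/k^2$. Since $\hA^\top D=I-T$, \eqref{eq:high} yields
\begin{equation}\label{eq:fast}
\norm{(I-\Pi)DT^{k-1}}^2\le48\kappa/k^2 .
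\end{equation}

\emph{Step 2: the factor $r-p$.} Let the columns of $V$ be the right singular vectors of $\hA$ with indices $p+1,\dots,r$. Since $\hA=L^\top E$,
\[
\alpha_t\le\norm{V^\top v_t}^2+\norm{\hA v_t}^2/\sigma^2\le\norm{V^\top v_t}^2+\norm{L}^2\norm{Ev_t}^2/\sigma^2 .
\]
Sum over $\lfloor k/2\rfloor<t\le k$. By \eqref{eq:bessel} and \eqref{eq:D}, we get $k\alpha_k/2\le r-p+24h\norm{L}^2/(\sigma^2k)$. Thus
\begin{equation}\label{eq:rp}
\alpha_k\le2(r-p)/k+48\kappa/k^2 .
\end{equation}

\emph{Step 3: the factor $h_p:=h(\Pi L\Pi)$.} Suppose that $p<r$. Then $\Pi\ne0$, and $L+L^\top\succeq I$ implies $h_p\ge1/2$. Let $j$ attain the minimum defining $h_p$. This time let $\tau$ maximize $t^2\alpha_t$ over $1\le t\le k$, and use \eqref{eq:window}. Then $\alpha_t\le\tau\Lambda/t^2$ for $t\le\tau$. With $t_1=\lceil t_0/2\rceil\ge\tau/4$, this gives
\[
w\alpha_{t_0}\le2\Lambda,\qquad\alpha_{t_1}\le16\Lambda/\tau .
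\]
By \eqref{eq:diff} and \eqref{eq:high}, $\norm{(I-\Pi)Ev_t}\le\norm{(I-T^\top)v_t}/\sigma$. Apply \eqref{eq:sumdiff} with $y=v_{t_1}$ and $i_0=t_0-t_1$, for which $i_0+1\ge t_0/2\ge w/2$. We find
\[
w\beta\le\frac{24h\norm{L}^2\alpha_{t_1}}{\sigma^2}\le\frac{384h\norm{L}^2\Lambda}{\sigma^2\tau},
\qquad\text{hence}\qquad
w\gamma\le2\Lambda\Big(\sigma_{j+1}(\Pi L\Pi)+28\sqrt{\kappa/\tau}\Big).
\]
Now \eqref{eq:close}, the AM--GM inequality and $h_p\ge1/2$ give
\[
\Lambda\le24h_p+672\sqrt{\kappa/\tau}\le25h_p+C\kappa/\tau .
\]
Therefore $k^2\alpha_k\le\tau\Lambda\le25h_pk+C\kappa$.

\emph{Step 4: the residual.} Steps 2 and 3, or Step 2 alone if $p=r$, show that
\[
\norm{DT^{k-1}}^2\le25\min\{r-p,h(\Pi L\Pi)\}/k+C\kappa/k^2 .
\]
By \eqref{eq:res},
\[
\norm{AT^k}\le\norm{\Pi NW}\,\norm{DT^{k-1}}+\norm{NW}\,\norm{(I-\Pi)DT^{k-1}} .
\]
Squaring with $(x+y)^2\le\frac{26}{25}x^2+26y^2$ and using \eqref{eq:fast} proves \eqref{eq:local}.
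\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
For large $k$, the matrix $A_k$ has nonzero rows and rank between $r$ and $n$. Apply \eqref{eq:local} to $A_k$ with $p=r$. Since $\sigma_r(\hA)>0=\sigma_{r+1}(\hA)$, the projectors $\Pi_r$ of $A_k$ converge to $P$, and the last term of \eqref{eq:local} is $O(1/k^2)$. The claim follows from the continuity of $L$, $W$ and $h$.
\end{proof}

\begin{remark}
These bounds combine with linear ones. If $M$ is the restriction of $T$ to $\range(A^\top)$, then $R_k(A)\le R_i(A)\norm{M^{k-i}}^2$ for $1\le i\le k$. The first factor can be bounded by Theorem~\ref{thm:main} and the second as in \cite{yd}.
\end{remark}

\subsection{Bounds in Terms of Row Correlations and the Spectrum}\label{sec:interpretable}

We use Matsaev's weak type $(1,1)$ inequality \cite{gk}; see also \cite[(8.1)]{ap}. It states that there is an absolute constant $c_0$ such that every square matrix $X$ satisfies
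\begin{equation}\label{eq:weak}
\sigma_i(\tril X)\le c_0\norm{X}_*/i\qquad(i\ge1).
\end{equation}
The next lemma is a matrix form of the Calder\'on-operator estimate of \cite{stz}. We include a short derivation.

\begin{lemma}\label{lem:calderon}
With $\mu_j$ as in \eqref{eq:mu}, we have $\sigma_j(L)\le C\mu_j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Fix $j\le m$ and write $G=G_1+G_2$, where $G_1$ retains the $j$ largest eigenvalues of $G$. By \eqref{eq:weak},
\[
\sigma_j(\tril G_1)\le\frac{c_0}{j}\sum_{i\le j}\lambda_i\le2c_0\mu_j .
\]
Let $U$ be the rank-$j$ partial isometry formed from the $j$ leading pairs of singular vectors of $\tril G_2$. By von Neumann's trace inequality,
\[
j\,\sigma_j(\tril G_2)\le\innp{\tril G_2,U}=\innp{G_2,\tril U}\le\sum_{i\ge1}\lambda_{i+j}\,\sigma_i(\tril U).
\]
Here $\sum_{i\le j}\sigma_i(\tril U)\le\sqrt j\,\norm{U}_F=j$, and $\sigma_i(\tril U)\le c_0j/i$ for $i>j$. Thus
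\[
\sigma_j(\tril G_2)\le\lambda_j+c_0\sum_{i>j}\lambda_i/i\le(2+2c_0)\mu_j .
\]
Weyl's inequality gives $\sigma_{2j}(L)\le\sigma_{2j-1}(L)\le C\mu_j$. It remains to note that $\mu_j\le2\mu_{2j}\le2\mu_{2j-1}$.
\end{proof}

\begin{corollary}[Correlation and spectral bounds]\label{cor:interpretable}
Let $\phi=\sum_{i<j}\innp{\ha_i,\ha_j}^2$. For every $k\ge1$,
\[
R_k(A)\le\frac{\max_i\norm{a_i}^2}{k}\,
\min\Big\{12(1+2\phi^{1/3})\norm{N}^2,\ \ C\mu_1^2\min\{r-1,h_\lambda\}\Big\}.
\]
\end{corollary}
\begin{proof}
We have $\sigma_{j+1}(L)\le1+\sigma_{j+1}(N)\le1+\sqrt{\phi/(j+1)}$. The choice $j=\lfloor\phi^{1/3}\rfloor$ gives $h(L)\le1+2\phi^{1/3}$. Lemma~\ref{lem:calderon} gives $h(L)\le Ch_\lambda$ and $\norm{N}\le2\norm{L}\le C\mu_1$. Substitute these estimates in \eqref{eq:global}.
\end{proof}

\subsection{Tightness of the Bounds}\label{sec:tight}

\paragraph{Tightness at every matrix.}
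Since $PGP=0$, we have
\begin{equation}\label{eq:J}
PLP=\tfrac12P+J,\qquad PNP=-\tfrac12P+J,\qquad\text{where } J:=\tfrac12P(L-L^\top)P=-J^\top .
\end{equation}
We tilt the rows of $A$ slightly into $\ker A$. On the time scale of $k$ cycles, the error then follows a linear differential equation, in which $\frac12P$ produces damping and $J$ produces rotation.

\begin{lemma}\label{lem:limit}
Let $V_0\in\R^{n\times d}$ have orthonormal columns in $\ker A$, and let $B\in\R^{m\times d}$ satisfy $PB=B$. Put $H=B^\top LB$ and $A_k=A+k^{-1/2}WLBV_0^\top$. Then
\[
\liminf_{k\to\infty}kR_k(A_k)\ge\norm{e^{-H}B^\top NW}^2 .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon=k^{-1/2}$. A subscript $k$ marks the matrices associated with $A_k$, and the constants in $O(\cdot)$ may depend on $A$ and $B$. Because $\hA V_0=0$, the Gram matrix of the rows of $\hA+\varepsilon LBV_0^\top$ is $G+O(\varepsilon^2)$. Hence
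\[
\hA_k=(I+O(\varepsilon^2))(\hA+\varepsilon LBV_0^\top),\qquad L_k=L+O(\varepsilon^2),\qquad D_kV_0=\varepsilon B+O(\varepsilon^3).
\]
Using $\hA^\top B=0$, we obtain
\[
T_kV_0=V_0-\hA_k^\top D_kV_0=V_0(I-\varepsilon^2H^\top)+O(\varepsilon^3)=V_0e^{-H^\top/k}+\Delta_k,\qquad\norm{\Delta_k}=O(\varepsilon^3).
\]
Iterating this relation gives
\[
D_kT_k^{k-1}V_0=D_kV_0\,e^{-(k-1)H^\top/k}+\sum_{i=0}^{k-2}D_kT_k^i\,\Delta_k\,e^{-(k-2-i)H^\top/k}.
\]
The exponentials are uniformly bounded, and $\norm{D_kT_k^i}^2\le12m/(i+1)$ by \eqref{eq:D}. So the sum is $O(\sqrt k\,\varepsilon^3)=O(1/k)$, and $\sqrt k\,D_kT_k^{k-1}V_0\to Be^{-H^\top}$. By \eqref{eq:res}, $\sqrt k\,A_kT_k^kV_0\to-WN^\top Be^{-H^\top}$. Taking norms proves the lemma.
\end{proof}

We now choose $B$ to create many slowly damped rotations with distinct frequencies. Their contributions to the residual add coherently at cycle $k$. The number of frequencies that $J$ can support is what $h(PLP)$ measures.

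\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
We may assume $\Phi(A)>0$. Let $u\in\range(P)$ be a leading unit left singular vector of $PNW$. For any $B$ as in Lemma~\ref{lem:limit},
\begin{equation}\label{eq:reduce}
\norm{e^{-H}B^\top NW}\ge\norm{PNW}\,\norm{e^{-H}B^\top u}.
\end{equation}

\emph{Step 1: the number of rotations.} Let $P_1$ project orthogonally onto $\range(P)\cap\{u,Ju\}^\perp$, and let $J_1=P_1JP_1$. Then $\rank(J-J_1)\le4$. The real normal form of a skew-symmetric matrix gives orthonormal vectors $f_1,f_1',f_2,f_2',\dots$ in $\range(P_1)$ with
\[
J_1=\sum_l\omega_l\,(f_l'f_l^\top-f_lf_l'^\top),\qquad\omega_1\ge\omega_2\ge\dots>0 .
\]
Continue the sequence $\omega_l$ by zeros. Let $q\ge0$ be the largest integer such that $2q+1\le n-r$ and $\omega_l\ge2\pi l$ for all $1\le l\le q$. Put $d=2q+1$.

By maximality, either $n-r\le2q+2\le2d$, or $\omega_{q+1}<2\pi(q+1)$. In the latter case, \eqref{eq:J} expresses $PLP$ as a matrix of rank at most $2q+4$ plus a matrix of norm at most $\frac12+2\pi(q+1)$. Then $h(PLP)\le2q+\frac92+2\pi(q+1)\le11d$. In both cases,
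\begin{equation}\label{eq:d}
d\ge\min\{n-r,h(PLP)\}/11 .
\end{equation}

\emph{Step 2: the perturbation.} Let $e_0,e_1,e_1',\dots,e_q,e_q'$ be an orthonormal basis of $\R^d$, and define
\[
z_0=\frac{e_0}{\sqrt2}+\sum_{l=1}^qe_l,\qquad
B_1=\sum_{l=1}^q\sqrt{\frac{\pi l}{\omega_l}}\,(f_le_l^\top+f_l'e_l'^\top),\qquad
B=uz_0^\top+B_1 .
\]
Then $\norm{z_0}^2=d/2$ and $\norm{B_1}^2\le1/2$. The range of $B_1$ is orthogonal to $u$ and $Ju$, and $u^\top Ju=0$. Therefore $B^\top u=z_0$ and
\[
H=\tfrac12B^\top B+\Omega,\qquad\Omega:=B_1^\top J_1B_1=\sum_{l=1}^q\pi l\,(e_l'e_l^\top-e_le_l'^\top).
\]

\emph{Step 3: comparison with the undamped motion.} Let $y(t)=e^{-tH}z_0$ and $z(t)=e^{-t\Omega}z_0$. Since $\Omega$ is skew-symmetric, $\norm{z(t)}^2=d/2$ and
\[
\frac{\mathrm d}{\mathrm dt}\norm{y-z}^2=-\norm{By}^2+\innp{Bz,By}\le\tfrac14\norm{Bz}^2
=\tfrac14\big(\innp{z_0,z}^2+\norm{B_1z}^2\big).
\]
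We have $\norm{B_1z}^2\le d/4$. Also $\innp{z_0,z(t)}=\frac12+\sum_{l=1}^q\cos(\pi lt)$, whose square has integral $\frac14+\frac q2=\frac d4$ over $[0,1]$. Thus $\norm{y(1)-z(1)}^2\le d/8$, and
\[
\norm{e^{-H}B^\top u}=\norm{y(1)}\ge\sqrt{d/2}-\sqrt{d/8}=\sqrt{d/8}.
\]
A matrix $V_0$ as in Lemma~\ref{lem:limit} exists because $d\le n-r$. That lemma, \eqref{eq:reduce} and \eqref{eq:d} give the lower bound $\Phi(A)/88$.
\end{proof}

\paragraph{Tightness along every sequence of rows.}
The coefficient $\Phi(A)$ can be much smaller than the one in \eqref{eq:global}, and it vanishes when $A$ has full rank. The two become comparable when the rows are listed three times, which leaves the sequence of projections unchanged. Below we express the rows in a basis of their span, so that there are $r$ columns.

\begin{corollary}\label{cor:triple}
Let $A\in\R^{m\times r}$ have unit rows and rank $r$. Form $A'\in\R^{3m\times2r}$ by stacking three copies of $A$ and appending $r$ zero columns. Then
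\[
\Phi(A')\ge\tfrac18\min\{r,h(L)\}\norm{N}^2 .
\]
If $\norm{N}\ge1/2$, then also $\Phi(A')\le C\min\{r,h(L)\}\norm{N}^2$.
\end{corollary}
\begin{proof}
Primes mark the matrices associated with $A'$. Let $S$ be the $3\times3$ matrix with ones strictly below the diagonal and zeros elsewhere. Then $L'=I_3\otimes L+S\otimes G$. Put $y=(1,-1,0)^\top/\sqrt2$ and $z=(0,-1,1)^\top/\sqrt2$. Both $y\otimes I_m$ and $z\otimes I_m$ are isometries into $\ker A'^\top$. Since $y^\top z=1/2$ and $y^\top Sz=0$,
\[
(y\otimes I_m)^\top L'(z\otimes I_m)=L/2,\qquad(y\otimes I_m)^\top N'(z\otimes I_m)=N/2 .
\]
So $h(P'L'P')\ge h(L)/2$ and $\norm{P'N'}\ge\norm{N}/2$, which proves the lower bound.

For the upper bound, write $L'=(I_3+S)\otimes L+S\otimes(L^\top-I)$. By \eqref{eq:h}, $h(L')\le5h(L)+2\le7h(L)$. Moreover, $\norm{N'}\le\norm{N}+2\norm{G}\le5\norm{N}+2\le9\norm{N}$.
\end{proof}

\paragraph{Tightness for every spectrum.}
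The squared singular values of a matrix with $m$ unit rows sum to $m$. Apart from this constraint, we assume only a fixed amount of redundancy.

\begin{theorem}\label{thm:spectrum}
Let $\lambda_1\ge\dots\ge\lambda_r>0$ have an integer sum $m\ge32r$. There is a matrix $A\in\R^{m\times2r}$ with unit rows and nonzero squared singular values $\lambda_1,\dots,\lambda_r$, and a sequence $A_k\to A$, such that
\[
\liminf_{k\to\infty}kR_k(A_k)\ge c\,\mu_1^2\min\{r,h_\lambda\}.
\]
\end{theorem}

The matrices $A_k$ have rank at most $2r$, and $\mu_1$ and $h_\lambda$ depend continuously on the spectrum. So for all large $k$, the spectral bound of Corollary~\ref{cor:interpretable} for $A_k$ is within an absolute factor of $R_k(A_k)$.

\begin{proof}
\emph{Step 1: the matrix.} Put $m_1=8\lfloor m/16\rfloor\in[m/4,m/2]$ and $\rho=\lfloor(r-1)/2\rfloor\le m_1/16$. Let $\zeta_i=m_1/4+i$ for $1\le i\le\rho$. Define weights on $\mathbb Z/m_1\mathbb Z$ by
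\[
\nu(0)=\theta\lambda_1,\qquad\nu(\pm\zeta_i)=\theta\lambda_{2i+1},\qquad\nu=0\text{ elsewhere},
\]
with $\theta$ chosen so that they sum to $m_1$. Since $\lambda_1+2\sum_{i=1}^\rho\lambda_{2i+1}\in[m/2,m]$, we have $\theta\in[1/4,1]$.

Define $X\in\R^{m_1\times r}$ as follows. Row $t$ has first entry $\sqrt{\nu(0)/m_1}$, and its entries $2i$ and $2i+1$ are
\[
\sqrt{2\nu(\zeta_i)/m_1}\,\big(\cos(2\pi\zeta_it/m_1),\ \sin(2\pi\zeta_it/m_1)\big).
\]
If $r$ is even, the last column is zero. The rows of $X$ are unit vectors, and
\[
X^\top X=\theta\diag(\lambda_1,\lambda_3,\lambda_3,\lambda_5,\lambda_5,\dots)\preceq\diag(\lambda_1,\dots,\lambda_r).
\]
The difference of the two sides is positive semidefinite with trace $m-m_1\ge r$. Its spectrum, padded with zeros, majorizes the all-ones vector of length $m-m_1$. By the Schur--Horn theorem \cite{horn}, the difference therefore equals $Y^\top Y$ for some $Y$ with $m-m_1$ unit rows. Let $A$ consist of $X$ stacked above $Y$, with $r$ zero columns appended. It has the required singular values.

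\emph{Step 2: a diagonal compression of $PLP$.} Let $\varphi_\xi=m_1^{-1/2}(e^{2\pi\ii\xi t/m_1})_{t=1}^{m_1}$, so that $XX^\top=\sum_\zeta\nu(\zeta)\varphi_\zeta\varphi_\zeta^*$. If $\nu(\xi)=0$, then $\varphi_\xi$, padded with zeros, lies in the complexification of $\ker A^\top$. For such $\xi$, summing a geometric series gives
\[
\tril(XX^\top)\varphi_\xi=\frac1{m_1}\sum_{\zeta:\,\nu(\zeta)>0}\frac{\nu(\zeta)}{2}\Big(1+\ii\cot\frac{\pi(\zeta-\xi)}{m_1}\Big)(\varphi_\xi-\varphi_\zeta).
\]
Hence the compression of $PLP$ to the span of these vectors is diagonal. Its entries are $\frac12(1+\ii\chi(\xi))$, where
\[
\chi(\xi)=\frac1{m_1}\sum_{\zeta:\,\nu(\zeta)>0}\nu(\zeta)\cot\frac{\pi(\zeta-\xi)}{m_1}.
\]

\emph{Step 3: the singular values.} Let $1\le l\le j\le m_1/8$. Frequencies $\zeta$ at cyclic distance at least $m_1/8$ from $\xi$ contribute at most $\cot(\pi/8)<3$ to $|\chi(\xi)|$ in total. For $\xi=-l$, this covers all the frequencies $\pm\zeta_i$. For $\xi=m_1/4-l$, it covers $0$ and all the $-\zeta_i$. For the remaining frequencies we use $\cot(\pi x)\ge1/(4x)$, valid for $0<x\le1/4$, and $\theta\ge1/4$. This gives
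\[
\chi(-l)\ge\frac{\lambda_1}{16j}-3,\qquad
\chi(m_1/4-l)\ge\frac1{16}\sum_{i=1}^\rho\frac{\lambda_{2i+1}}{i+j}-3 .
\]
Pairing consecutive terms in \eqref{eq:mu} shows that $\mu_j\le2\lambda_1/j+2\sum_{i=1}^\rho\lambda_{2i+1}/(i+j)$. So one of the two families consists of $j$ frequencies with $\chi\ge\mu_j/64-3$. As $\max\{1,x-3\}\ge x/4$, we conclude that
\begin{equation}\label{eq:svlower}
\sigma_j(PLP)\ge\max\{1/2,\ \mu_j/512\}.
\end{equation}
This also holds for $m_1/8<j\le m-r$. Indeed, in that range $\mu_j\le m/j\le32$, while $\sigma_j(PLP)\ge1/2$ by \eqref{eq:J}.

For $0\le j<m-r$, \eqref{eq:svlower} gives $j+\sigma_{j+1}(PLP)\ge h_\lambda/1024$. For $j\ge m-r$ we have $j\ge m/2\ge h_\lambda/4$, since $h_\lambda\le1+\mu_1\le2m$. Thus $h(PLP)\ge h_\lambda/1024$. By \eqref{eq:J}, $PNP=-(PLP)^\top$, so $\norm{PN}\ge\norm{PLP}\ge\mu_1/512$. Therefore $\Phi(A)\ge c\mu_1^2\min\{r,h_\lambda\}$, and Theorem~\ref{thm:main}(iii) finishes the proof.
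\end{proof}

For $\lambda_i=32$ we have $\mu_j\asymp\log(1+r/j)$, so $\mu_1\asymp h_\lambda\asymp\log r$. For $\lambda_i\asymp(r/i)^\alpha$ with $0<\alpha<1$, we have $\mu_j\asymp(r/j)^\alpha$ for $j\le r$, so $\mu_1\asymp r^\alpha$ and $h_\lambda\asymp r^{\alpha/(1+\alpha)}$. This gives the table in the introduction. Its first row shows that the factor $r-1$ in \eqref{eq:yd} cannot simply be dropped, even when $\norm{\hA}$ is bounded.

\subsection{When Does the Cyclic Ordering Match the Randomized Guarantee?}\label{sec:random}

Let $A$ have unit rows and $r<\min\{m,n\}$. With rows sampled in proportion to their squared norms \cite{sv}, the expected squared residual after $t$ steps is at most $3\norm{A}_F^2\norm{x_0-x^*}^2/(t+1)$, by \cite[Theorem 3.1]{derezinski}. Along any sequence $A_k\to A$, the work of $k$ cycles therefore buys a randomized guarantee of $(3+o(1))/k$ for unit initial error.

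For the cyclic ordering, \eqref{eq:J} gives $1/2\le h(PLP)\le\norm{PLP}\le\norm{PN}$, and so
\[
\tfrac12\norm{PN}^2\le\Phi(A)\le\norm{PN}^3 .
\]
By Theorem~\ref{thm:main}(iii), the cyclic method matches the randomized guarantee near $A$, up to a constant, exactly when $\norm{PN}=O(1)$. Thus the row correlations matter only through their action on the linear dependencies among the rows. On the systems of Section~\ref{sec:tight}, the worst-case cyclic squared residual exceeds the expected randomized one by a factor of at least $\Phi(A)/264-o(1)$.

\section{Conclusion}

We replaced the rank in the last-iterate bound of \cite{yd} by the rank-plus-norm functional $h$, and determined the worst-case coefficient of $1/k$ near every matrix up to absolute constants. Our lower bounds are asymptotic in $k$. It remains open how many cycles are needed before this coefficient governs the residual, which would require the sharp form of the $1/k^2$ term in \eqref{eq:local}. The exact constants are also unknown, as is the worst case for a prescribed spectrum when $m$ is very close to $r$.

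\end{document}
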